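# Elliptical distributions and learning with errors: a conditional computational barrier to semiparametric efficiency in growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** For elliptically symmetric data, the semiparametric Cramér–Rao bound on the determinant-normalized shape matrix equals the bound for a known density generator. In affine-invariant squared error it is $2d/(n\alpha)$, where $n$ is the sample size, $d$ is the number of shape parameters, and $\alpha$ is a functional of the generator that equals one for Gaussian data. We show that, when the dimension $m$ grows, this bound can be attainable and yet out of reach in polynomial time, provided that Learning With Errors (LWE) is hard. The example is the Gaussian generator multiplied by $1+\eta\cos(\omega t)$, where $\eta$ is fixed, $\omega$ and $n$ grow polynomially in $m$, and $n\ge m^{2+\varepsilon}$. An exhaustive search attains the bound, with its exact constant, without knowing $\omega$ or the scale. A polynomial-time estimator does the same when $n\ge m^{\varepsilon}d\alpha$. When $n\le m^{-\varepsilon}d\alpha$, and under the LWE assumption, no polynomial-time estimator improves by a constant factor on the worst-case risk $2d/n$ of the sample covariance matrix, even if it is given the generator and the scale. The efficiency is then lost by a factor $\alpha$, which can be any power of $m$.

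## I. Introduction

An information bound is a useful benchmark when some estimator attains it and that estimator can be computed. For Real Elliptically Symmetric (RES) distributions, the bounds themselves are well understood. Building on Hallin and Paindaveine [2], [3], Fortunati, Delmas and Ollila [1] give a chain of equalities for the shape matrix. Under the determinant normalization, the Cramér–Rao bound is the same whether the density generator is known, known up to some parameters, or unspecified, and whether or not the scale is known. They propose, as the next step, to develop estimators that attain this common Semiparametric Cramér–Rao Bound (SCRB).

That goal can be understood in three increasingly demanding ways:

- **A1** *Fixed dimension and fixed generator.* This is the classical setting of adaptive estimation [4] and of rank-based $R$-estimation [5].
- **A2** *Growing dimension, unrestricted computation.* The sample size $n$ is a power of the dimension $m$, and the generator may depend on $m$.
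- **A3** *Growing dimension, polynomial time.* The setting is that of A2, but the estimator must run in time polynomial in $m$.

In A3, Tyler's estimator is known to reach the Gaussian error rate, up to logarithmic factors, for every generator [6]. The SCRB can be far smaller than this rate. This raises the question: *if the SCRB is attainable in the sense of A2, can at least part of its gain over the Gaussian bound be obtained in the sense of A3?*

We show that in general it cannot, unless LWE, the standard hardness assumption of lattice cryptography, is false. We use an explicit family of smooth, oscillating generators that satisfy the regularity conditions of [1]. For this family we find the optimal risk with and without the computational constraint. We also locate the sample size at which the two meet: it is $d\alpha$, up to a factor $m^{\varepsilon}$ for any $\varepsilon>0$.

The closest earlier works concern continuous LWE. Bruna, Regev, Song and Tang [7] proved that a Gaussian density modulated periodically along one hidden direction is hard to detect, assuming that lattice problems are hard. Gupte, Vafa and Vaikuntanathan [8] derived such results from LWE with binary secrets. We borrow their idea of replacing a uniform residue by a Gaussian variable with that residue. Rejection sampling and inverse Wishart matrices appear in the reductions of Brennan and Bresler [9]. In other models, [10] gives information-theoretic limits on adaptive location estimation, [11] studies computational thresholds in adaptive regression, and [12] uses LWE to question the attainability of the quantum Cramér–Rao bound. We know of no earlier computational lower bound for uncontaminated elliptical data.

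Two obstacles separate our problem from [7], [8]. First, an elliptical density depends on a single quadratic form. Its Gaussian factor therefore involves the same unknown matrix as its oscillating factor, and the sample covariance reveals information on any secret placed in that matrix. Second, a secret of low rank cannot reach the threshold $d\alpha$. We deal with both by encoding the secret as a *permutation of the eigenvalues of the sampling error of the covariance estimate*, which leaves the law of that error unchanged.

Sect. II introduces the model and the hardness assumption. Sect. III gives the estimators that attain the SCRB. Sect. IV converts LWE samples into elliptical samples, and Sect. V deduces the lower bound. The results are collected in Proposition V.2. Sect. VI concludes, and the lemmas are proved in the Appendix.

*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $|\mathbf A|$ the determinant. For positive definite $\mathbf A$, we put $\overline{\mathbf A}=\mathbf A/|\mathbf A|^{1/m}$. The standard Gaussian density on $\mathbb R^m$ is $\phi$, and $\mathcal W_m(N,\mathbf I)$ is the Wishart law. Limits are taken as $m\to\infty$. A quantity is *negligible*, written $\mathrm{negl}$, if it is eventually smaller in modulus than every negative power of $m$.

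## II. The model, its information bound and the hardness assumption

### A. Essentials on the shape bound

We observe independent vectors $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^m$, the rows of a matrix $\mathbf X$, with density $|\boldsymbol\Sigma|^{-1/2}g(\mathbf x^T\boldsymbol\Sigma^{-1}\mathbf x)$. As in [1, Sect. V-C], the location is zero. The scale is $s=|\boldsymbol\Sigma|^{1/m}$, and the shape $\mathbf V=\overline{\boldsymbol\Sigma}$ has $d=m(m+1)/2-1$ free parameters. For a symmetric estimate $\widehat{\mathbf V}$, the loss and the worst-case risk are
$$
\mathcal L(\widehat{\mathbf V},\mathbf V)=\|\mathbf V^{-1/2}\widehat{\mathbf V}\mathbf V^{-1/2}-\mathbf I\|_F^2,\qquad 
\mathcal R(\widehat{\mathbf V})=\sup_{\mathbf I/2\preceq\boldsymbol\Sigma\preceq2\mathbf I}E\{\mathcal L(\widehat{\mathbf V},\mathbf V)\}.
$$
With $\mathcal Q=\mathbf x^T\boldsymbol\Sigma^{-1}\mathbf x$, let
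$$
\alpha=\frac{E\{(2\mathcal Q\,g'(\mathcal Q)/g(\mathcal Q))^2\}}{m(m+2)}.
$$
By [1, Props. IV.1 and V.2], the information of one observation in a direction $\dot{\mathbf V}$ tangent to $\{|\mathbf V|=1\}$ is $\frac\alpha2\|\mathbf V^{-1/2}\dot{\mathbf V}\mathbf V^{-1/2}\|_F^2$, whether $s$ and $g$ are known or not. The bound for our loss is therefore
$$
\mathrm{SCRB}=\frac{2d}{n\alpha}. \tag{1}
$$

### B. A modulated Gaussian generator

Fix $\eta\in(0,1/2]$, $\varepsilon\in(0,1)$ and $C>3$. Throughout the paper,
$$
m^{2+\varepsilon}\le n\le m^{C},\qquad m^{\varepsilon}\le\omega\le m^{C}, \tag{2}
$$
and the generator is
$$
g_\omega(t)=c^{-1}(2\pi)^{-m/2}e^{-t/2}\,w(\omega t),\qquad w(t)=1+\eta\cos t. \tag{3}
$$
The normalizing constant is $c=1+\eta\,\mathrm{Re}(1-2i\omega)^{-m/2}=1+\mathrm{negl}$. Thus $\mathbf z=\boldsymbol\Sigma^{-1/2}\mathbf x$ has density $c^{-1}\phi(\mathbf z)w(\omega\|\mathbf z\|^2)$.

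The next lemma, proved in Appendix A.1, separates the fast phase from the slowly varying terms.

**Lemma II.1.** Let $\varrho$ be a fixed smooth $2\pi$-periodic function, and put $\varrho^\star(h)=\frac1{2\pi}\int_0^{2\pi}\varrho(t+h)w(t)\,dt$. Let $P$ be an even polynomial of degree at most four whose coefficients are bounded by a fixed power of $m$. Let $h(\mathbf z)=\mathbf z^T\boldsymbol\Delta\mathbf z+h_0$ with $\|\boldsymbol\Delta\|\le1$. Then, uniformly in $P$ and $h$,
$$
E\{P(\mathbf z)\varrho(\omega\|\mathbf z\|^2+h(\mathbf z))\}=\int P(\mathbf z)\varrho^\star(h(\mathbf z))\phi(\mathbf z)\,d\mathbf z+\mathrm{negl}.
$$

Let $\psi=w'/w$ and $J=\frac1{2\pi}\int_0^{2\pi}\psi^2w=1-\sqrt{1-\eta^2}$. Since $\psi$ is odd and $w$ has a single harmonic,
$$
\psi^\star(h)=-J\sin h,\qquad(\psi^2)^\star(h)=J+O(|h|). \tag{4}
$$
We have $-2g_\omega'(t)/g_\omega(t)=1-2\omega\psi(\omega t)$, so Lemma II.1 with $h=0$ gives
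$$
E\{\mathcal Q\}=m+\mathrm{negl},\qquad E\{\mathcal Q^2\}=m(m+2)+\mathrm{negl},\qquad \alpha=1+4J\omega^2+\mathrm{negl}. \tag{5}
$$
In particular, $d\alpha$ is of order $m^2\omega^2$. The generator is smooth and positive, with finite moments and finite information. Rescaling its argument by $1+\mathrm{negl}$ enforces the constraint $E\{\mathcal Q\}=m$ of [1], and changes neither $\mathbf V$ nor $\alpha$.

We will often use the following bound. Let $\mathbf z_1,\dots,\mathbf z_p$ be independent, each either standard Gaussian or distributed as $\mathbf z$, with $m\le p\le 2m^C$. Their densities are at most $2\phi$ and their covariances are $(1+\mathrm{negl})\mathbf I$. The covariance bound for independent sub-Gaussian vectors [13, Theorem 4.6.1] then gives a constant $C_0$ such that
$$
\Big\|p^{-1}\sum\nolimits_l\mathbf z_l\mathbf z_l^T-\mathbf I\Big\|\le C_0\sqrt{m/p}\quad\text{with probability at least }1-2e^{-m}. \tag{6}
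$$

### C. Polynomial-time estimators and LWE

An *LWE sample* with secret $\boldsymbol\sigma\in\{0,1\}^k$ and modulus $q$ is a pair $(\mathbf a,b)$, where $\mathbf a$ is uniform on $\mathbb Z_q^k$ and $b=\mathbf a^T\boldsymbol\sigma+e \bmod q$ for an independent error $e$. A *uniform sample* is uniform on $\mathbb Z_q^{k+1}$.

**Assumption LWE.** For every constant $c_0$, there are polynomially bounded moduli $q(k)\ge k^{c_0}$, and centered discrete Gaussian errors of standard deviation at most $q/10$, with the following property. Every family of randomized circuits of size polynomial in $k$ has advantage $o(1)$ in distinguishing independent uniform samples from independent LWE samples with a common, uniformly drawn secret.

This is the binary-secret form of the usual LWE assumption. Micciancio [14] derived it from LWE with unrestricted secrets. Regev [15] derived the latter from the worst-case quantum hardness of approximating lattice problems within polynomial factors.

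A *polynomial-time estimator* is a family of randomized circuits of size polynomial in $m$, which reads polynomially many bits of each input number. The lower bound allows the circuit to depend on $n$ and $g_\omega$, and to receive $s$ as an extra input.

As in [7], we describe algorithms with real numbers. All the operations used below can be carried out to any polynomial number of bits in polynomial time. Every rounding or comparison either has slack in the analysis or involves a variable with density at most $\exp(m^{O(1)})$. Finite precision therefore does not affect the conclusions.

## III. Two estimators that attain the bound

The oscillation in (3) makes $\omega\boldsymbol\Sigma^{-1}$ a frequency. We therefore proceed as in single-tone estimation [16], with a coarse periodogram search followed by local refinement. The estimators use $\eta,\varepsilon,C$, but neither $\omega$ nor $s$.

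Let $K=\lceil2C/\varepsilon\rceil$ and $r=m^{-\varepsilon/5}$. Split the sample into batches $0,\dots,K$. Their sizes are $n_j=\lceil n/\log m\rceil$ for $j<K$, and $n_K=n-Kn_0\sim n$.

1) *Coarse search.* From batch $0$, compute the Sample Covariance Matrix (SCM) $\widehat{\boldsymbol\Sigma}$. Put $\tilde{\mathbf x}=\widehat{\boldsymbol\Sigma}^{-1/2}\mathbf x$ and
$$
\Pi(\mathbf A)=n_0^{-1}\sum\nolimits_{l\in\text{batch }0}\exp(i\tilde{\mathbf x}_l^T\mathbf A\tilde{\mathbf x}_l).
$$
Let $\widehat{\mathbf A}$ maximize $|\Pi|$ over a finite set $\mathcal C$, and put $t_0(\mathbf x)=\tilde{\mathbf x}^T\widehat{\mathbf A}\tilde{\mathbf x}-\arg\Pi(\widehat{\mathbf A})$.

2) *Scoring.* Let $\mathcal H$ be the space of functions $\mathbf x^T\mathbf A\mathbf x+a$, of dimension $D=d+2$. Equip it with the norm $\|\cdot\|_{\widehat{\boldsymbol\Sigma}}$ of $L_2(N(\mathbf 0,\widehat{\boldsymbol\Sigma}))$ and an orthonormal basis $e_1,\dots,e_D$. For $j=1,\dots,K$, let $t_j$ be the projection of
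$$
t_{j-1}+\frac1{Jn_j}\sum_{l\in\text{batch }j}\psi(t_{j-1}(\mathbf x_l))\sum_{v=1}^De_v(\mathbf x_l)\,e_v \tag{7}
$$
onto the ball of radius $r$ centered at $t_0$.

3) *Output.* If $t_K(\mathbf x)=\mathbf x^T\boldsymbol\Theta\mathbf x+a$, return $\overline{\boldsymbol\Theta^{-1}}$.

For the *exhaustive* estimator $\widehat{\mathbf V}_{\rm ex}$, the set $\mathcal C$ is a $1/n$-net of $\{\mathbf I\preceq\mathbf A\preceq2m^C\mathbf I\}$ in Frobenius norm. For the *fast* estimator $\widehat{\mathbf V}_{\rm fast}$, it is $\{u\mathbf I:u\in[1,2m^C]\cap n^{-1}\mathbb Z\}$, so that the running time is polynomial. We write $\widehat{\mathbf V}_{\rm SCM}$ for the normalized SCM of the whole sample.

Each of these three estimators returns $\mathbf I$ if its result is undefined or has an eigenvalue outside $[1/5,5]$. Its loss is then always $O(m)$, so events of negligible probability can be ignored.

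**Proposition III.1.** Under (2) and (3):

- (i) $\mathcal R(\widehat{\mathbf V}_{\rm ex})\le(1+o(1))\,\mathrm{SCRB}$.
- (ii) If $n\ge m^{2+\varepsilon}\omega^2$, then $\mathcal R(\widehat{\mathbf V}_{\rm fast})\le(1+o(1))\,\mathrm{SCRB}$.
- (iii) $\mathcal R(\widehat{\mathbf V}_{\rm SCM})\le(1+o(1))\,2d/n$.
- (iv) Every estimator, even one that knows $g_\omega$ and $s$, has $\mathcal R\ge(1-o(1))\,\mathrm{SCRB}$.

*Proof.* We prove (i) and (ii) together. Put $\kappa=m^{-\varepsilon/2}\log^2m$, so that $\kappa=o(r^2)$.

*Whitening.* Write $\tilde{\mathbf x}=\mathbf G\mathbf z$ and $\mathbf R=\mathbf G\mathbf G^T$. By (6), outside a negligible event, $\|\mathbf R-\mathbf I\|_F=O(m/\sqrt{n_0})=O(\kappa)$. For $f=a+\tilde{\mathbf x}^T\mathbf A\tilde{\mathbf x}-\mathrm{tr}\,\mathbf A$, we have
$$
\|f\|_{\widehat{\boldsymbol\Sigma}}^2=a^2+2\|\mathbf A\|_F^2,\qquad\|f\|_{\boldsymbol\Sigma}^2=\big(a+\mathrm{tr}(\mathbf A(\mathbf R-\mathbf I))\big)^2+2\,\mathrm{tr}(\mathbf A\mathbf R\mathbf A\mathbf R),
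$$
where the second norm is that of $L_2(N(\mathbf 0,\boldsymbol\Sigma))$. Hence
$$
\|f\|_{\boldsymbol\Sigma}^2=(1+O(\kappa))\|f\|^2_{\widehat{\boldsymbol\Sigma}}\quad\text{for all }f\in\mathcal H. \tag{8}
$$

*The periodogram.* For a symmetric $\mathbf A$ with eigenvalues $a_j$, let $F(\mathbf A)=\prod_j(1-2ia_j)^{-1/2}$. Then
$$
E\{e^{i\mathbf z^T\mathbf A\mathbf z}\}=c^{-1}\big[F(\mathbf A)+\tfrac\eta2F(\mathbf A+\omega\mathbf I)+\tfrac\eta2F(\mathbf A-\omega\mathbf I)\big].
$$
On the set $\{\mathbf I/2\preceq\mathbf A\preceq4m^C\mathbf I\}$, the first two values of $F$ have modulus at most $2^{-m/4}$.

This expectation is $2m$-Lipschitz in operator norm, and so is its empirical version on the event (6). The set has a $\kappa/m$-net of size $\exp(O(m^2\log m))$, while $n_0\kappa^2\ge m^2\log^3m$. By Hoeffding's inequality and a union bound, the two functions differ by $O(\kappa)$ on the whole set, outside a negligible event. Applying this at $\mathbf G^T\mathbf A\mathbf G$ gives
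$$
\Pi(\mathbf A)=\tfrac\eta2F(\boldsymbol\Delta_{\mathbf A})+O(\kappa),\qquad\boldsymbol\Delta_{\mathbf A}=\mathbf G^T(\mathbf A-\omega\mathbf R^{-1})\mathbf G,\qquad\mathbf A\in\mathcal C. \tag{9}
$$

Some $\mathbf A\in\mathcal C$ satisfies $\|\boldsymbol\Delta_{\mathbf A}\|_F^2=O(\kappa)$. In case (i), take a net point closest to $\omega\mathbf R^{-1}$. In case (ii), take a grid point closest to $\omega\mathbf I$, and use $\omega\|\mathbf R^{-1}-\mathbf I\|_F=O(\omega m/\sqrt{n_0})=O(\kappa)$. Moreover,
$$
e^{-\|\boldsymbol\Delta\|_F^2}\le|F(\boldsymbol\Delta)|\le(1+4\|\boldsymbol\Delta\|_F^2)^{-1/4}.
$$
It follows from (9) that $\boldsymbol\Delta=\boldsymbol\Delta_{\widehat{\mathbf A}}$ also satisfies $\|\boldsymbol\Delta\|_F^2=O(\kappa)$. Then $F(\boldsymbol\Delta)=e^{i\,\mathrm{tr}\boldsymbol\Delta}(1+O(\kappa))$, so $\arg\Pi(\widehat{\mathbf A})=\mathrm{tr}\,\boldsymbol\Delta+O(\kappa)$ modulo $2\pi$.

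Consequently, for some integer $j_0$, the function $t_*=\omega\|\mathbf z\|^2+2\pi j_0$ satisfies
$$
t_0-t_*=\mathbf z^T\boldsymbol\Delta\mathbf z-\mathrm{tr}\,\boldsymbol\Delta+O(\kappa).
$$
By (8), $\|t_0-t_*\|_{\widehat{\boldsymbol\Sigma}}=O(\sqrt\kappa)\le r$. Thus $t_*$ lies in the ball of step 2. The projections do not increase the distance to $t_*$, and $h_j=t_j-t_*$ always has norm at most $2r$.

*One scoring step.* Condition on the batches before the $j$-th, and put $h=h_{j-1}$. Let $\tilde h$ be the function (7) minus $t_*$. For $f\in\mathcal H$ of unit norm, Lemma II.1 and (4) give
$$
\langle E\{\tilde h\},f\rangle_{\widehat{\boldsymbol\Sigma}}=\langle h,f\rangle_{\widehat{\boldsymbol\Sigma}}-\langle\sin h,f\rangle_{\boldsymbol\Sigma}+\mathrm{negl}=O(r^2)\|h\|_{\widehat{\boldsymbol\Sigma}}+\mathrm{negl}.
$$
The last step uses (8), the bound $|h-\sin h|\le|h|^3/6$, and the inequality $\|h\|_{L_6}\le5\|h\|_{L_2}$ for Gaussian polynomials of degree two [17, Theorem 5.10].

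For the variance, let $S=\sum_ve_v^2=1+\frac12\|\tilde{\mathbf x}\tilde{\mathbf x}^T-\mathbf I\|_F^2$. Under $N(\mathbf 0,\boldsymbol\Sigma)$, it has mean $(1+o(1))D$ by (8), and $\|S\|_{\boldsymbol\Sigma}=O(D)$. Lemma II.1, (4) and the Cauchy–Schwarz inequality give
$$
E\{\|\tilde h-E\{\tilde h\}\|_{\widehat{\boldsymbol\Sigma}}^2\}\le\frac{E\{S\,\psi^2(t_*+h)\}}{J^2n_j}=(1+o(1))\frac D{Jn_j}.
$$
Hence, conditionally on batch $0$,
$$
E\{\|h_j\|_{\widehat{\boldsymbol\Sigma}}^2\}\le O(r^4)\,E\{\|h_{j-1}\|_{\widehat{\boldsymbol\Sigma}}^2\}+(1+o(1))\frac D{Jn_j}.
$$
Since $r^{4K}=o(1/n)$ and $r^4\log m\to0$, iterating yields $E\{\|h_K\|_{\widehat{\boldsymbol\Sigma}}^2\}\le(1+o(1))D/(Jn)$.

*The loss.* The logarithm of $\overline{(\mathbf I+\mathbf A)^{\pm1}}$ is the traceless part of $\pm\log(\mathbf I+\mathbf A)$. Therefore
$$
\big\|\overline{(\mathbf I+\mathbf A)^{\pm1}}-\mathbf I\big\|_F\le(1+o(1))\|\mathbf A\|_F\quad\text{if }\|\mathbf A\|=o(1). \tag{10}
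$$
Write $\boldsymbol\Sigma^{1/2}\boldsymbol\Theta\boldsymbol\Sigma^{1/2}=\omega\mathbf I+\boldsymbol\Delta_K$, so that $2\|\boldsymbol\Delta_K\|_F^2\le\|h_K\|_{\boldsymbol\Sigma}^2$. By (8) and (10), the risk is at most $(1+o(1))D/(2J\omega^2n)$. By (5), this equals $(1+o(1))\,\mathrm{SCRB}$.

For (iii), combine (6) and (10) with
$$
E\Big\{\Big\|n^{-1}\sum\nolimits_l\mathbf z_l\mathbf z_l^T-\mathbf I\Big\|_F^2\Big\}\le E\{\mathcal Q^2\}/n+\mathrm{negl}.
$$
Part (iv) is proved in Appendix A.2. ∎

The SCRB is thus the exact minimax risk throughout the range (2). The two estimators differ only in how they find a starting point.

## IV. From LWE samples to elliptical samples

In this section and in Sect. V-A we assume, in addition to (2), that
$$
n\le m^{2-\varepsilon}\omega^2. \tag{11}
$$
Set
$$
\nu=\lceil m^{2+\varepsilon/2}\rceil,\qquad N=n+\nu,\qquad k=\lfloor m^{\varepsilon/4}\rfloor,\qquad L=\lfloor m^{1-\varepsilon/2}\rfloor .
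$$
Then $N\sim n$, $kL=o(m)$, and every polynomial in $m$ is bounded by a polynomial in $k$. We take the modulus and errors of Assumption LWE with $c_0$ so large that $nk/q\to0$.

### A. A conjugate prior

Draw $\boldsymbol\Sigma$ according to $\nu\boldsymbol\Sigma^{-1}\sim\mathcal W_m(\nu,\mathbf I)$. By (6), $\|\boldsymbol\Sigma-\mathbf I\|\to0$ in probability. Let $P_G$ and $P_\omega$ be the joint laws of $(\mathbf X,\boldsymbol\Sigma)$ when the generator is Gaussian and $g_\omega$, respectively. Define
$$
\mathbf M=N^{-1}(\nu\mathbf I+\mathbf X^T\mathbf X),\qquad\mathbf Y=\mathbf X\mathbf M^{-1/2},\qquad\mathbf W=\mathbf M^{1/2}\boldsymbol\Sigma^{-1}\mathbf M^{1/2}.
$$
This change of variables has the inverse
$$
\mathbf M=\nu(N\mathbf I-\mathbf Y^T\mathbf Y)^{-1},\qquad\mathbf X=\mathbf Y\mathbf M^{1/2},\qquad\boldsymbol\Sigma=\mathbf M^{1/2}\mathbf W^{-1}\mathbf M^{1/2}. \tag{12}
$$
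In terms of the rows $\mathbf y_l$ of $\mathbf Y$,
$$
\frac{dP_\omega}{dP_G}=\prod_{l=1}^nc^{-1}w(\omega\,\mathbf y_l^T\mathbf W\mathbf y_l). \tag{13}
$$
For $1\le l\le n+1$, put
$$
N_l=N-l+1,\qquad\mathbf R_l=N_l^{-1}\Big(N\mathbf I-\sum\nolimits_{j<l}\mathbf y_j\mathbf y_j^T\Big).
$$
We call $\mathbf R_l$ *regular* if $\|\mathbf R_l-\mathbf I\|_F\le m^{-\varepsilon/5}$. The following lemma is proved in Appendix A.3.

**Lemma IV.1.** Under $P_G$, the matrix $N\mathbf W$ has law $\mathcal W_m(N,\mathbf I)$ and is independent of $\mathbf Y$. The law of $\mathbf Y$ is invariant under right multiplication by orthogonal matrices. Given the earlier rows, $\mathbf y_l$ has density
$$
p_l(\mathbf y)=\frac{\Gamma(N_l/2)\,|\mathbf R_l|^{-1/2}}{(\pi N_l)^{m/2}\,\Gamma((N_l-m)/2)}\Big(1-\frac{\mathbf y^T\mathbf R_l^{-1}\mathbf y}{N_l}\Big)_+^{(N_l-m-2)/2}.
$$
Uniformly over $l\le n$, regular $\mathbf R_l$ and $\boldsymbol\Lambda\succeq\mathbf I/2$,
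$$
\int_{\{p_l>4\phi\}}p_l=\mathrm{negl},\qquad\int p_l(\mathbf y)\,w(\omega\,\mathbf y^T\boldsymbol\Lambda\mathbf y)\,d\mathbf y=1+\mathrm{negl}. \tag{14}
$$

In these coordinates, $\mathbf Y$ is linked to the unknown matrix $\mathbf W$ only through the oscillating factors in (13).

### B. Placing the secret in the spectrum

Let $\boldsymbol\Lambda_{\mathbf 0}=\mathrm{diag}(\lambda_1\ge\dots\ge\lambda_m)$ contain the eigenvalues of a $\mathcal W_m(N,\mathbf I)$ matrix divided by $N$. Write $v'=m+1-v$. We call $\boldsymbol\Lambda_{\mathbf 0}$ *regular* if
$$
\|\boldsymbol\Lambda_{\mathbf 0}-\mathbf I\|\le C_0\sqrt{m/N},\qquad|\mathrm{tr}(\boldsymbol\Lambda_{\mathbf 0}-\mathbf I)|\le m/\sqrt N,\qquad\min_{v\le kL}(\lambda_v-\lambda_{v'})\ge\sqrt{m/N}. \tag{15}
$$
This event has probability $1-o(1)$. The first condition is (6), and the trace in the second has mean zero and variance $2m/N$. For the third, recall that the spectral distribution of $\sqrt{N/m}\,(\boldsymbol\Lambda_{\mathbf 0}-\mathbf I)$ converges to the semicircle law on $[-2,2]$ when $m/N\to0$ [18], and that $kL=o(m)$. The same convergence, together with the first condition, gives
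$$
N\|\boldsymbol\Lambda_{\mathbf 0}-\mathbf I\|_F^2/m^2\to1\quad\text{in probability}. \tag{16}
$$

Split $\{1,\dots,kL\}$ into blocks $B_1,\dots,B_k$ of size $L$. For $\boldsymbol\sigma\in\{0,1\}^k$, obtain $\boldsymbol\Lambda_{\boldsymbol\sigma}$ from $\boldsymbol\Lambda_{\mathbf 0}$ by exchanging $\lambda_v$ and $\lambda_{v'}$ whenever $v\in B_j$ and $\sigma_j=1$. The phase is then affine in the secret:
$$
\omega\,\mathbf y^T\boldsymbol\Lambda_{\boldsymbol\sigma}\mathbf y=\tau_0(\mathbf y)+\sum_{j=1}^k\sigma_j\tau_j(\mathbf y), \tag{17}
$$
where
$$
\tau_0(\mathbf y)=\omega\,\mathbf y^T\boldsymbol\Lambda_{\mathbf 0}\mathbf y,\qquad\tau_j(\mathbf y)=\omega\sum_{v\in B_j}(\lambda_{v'}-\lambda_v)(y_v^2-y_{v'}^2).
$$
This leads to the next lemma, proved in Appendix A.4.

**Lemma IV.2.** Given a regular $\boldsymbol\Lambda_{\mathbf 0}$, one can transform a sample $(\mathbf a,b)$, in expected polynomial time, into a vector with density
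$$
\phi(\mathbf y)\,w_*(\mathbf y)\,\big(1+O(k/q)+\mathrm{negl}\big),
$$
uniformly in $\mathbf y$, $\boldsymbol\Lambda_{\mathbf 0}$ and $\boldsymbol\sigma$. Here $w_*=1$ for a uniform sample, and $w_*(\mathbf y)=w(\omega\,\mathbf y^T\boldsymbol\Lambda_{\boldsymbol\sigma}\mathbf y)$ for an LWE sample with secret $\boldsymbol\sigma$. The transformation does not depend on $\boldsymbol\sigma$ or on the type of sample.

### C. The simulator

The simulator receives a stream of samples $(\mathbf a,b)$ and proceeds as follows.

1) Draw $\boldsymbol\Lambda_{\mathbf 0}$ and an independent Haar orthogonal matrix $\mathbf O$.

2) Build the rows $\mathbf y'_1,\dots,\mathbf y'_n$ of a matrix $\mathbf Y'$ in order, computing $\mathbf R_l$ and $p_l$ from the rows already built. For row $l$, generate fresh proposals by Lemma IV.2 until one is accepted. A proposal $\mathbf y$ is accepted with probability $\min\{1,p_l(\mathbf y)/(4\phi(\mathbf y))\}$.

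3) Put $\mathbf Y=\mathbf Y'\mathbf O^T$, and compute $\mathbf M$ and $\mathbf X$ by (12).

The simulator aborts if $\boldsymbol\Lambda_{\mathbf 0}$ or some $\mathbf R_l$ is not regular. Let $\mathbf W_{\boldsymbol\sigma}=\mathbf O\boldsymbol\Lambda_{\boldsymbol\sigma}\mathbf O^T$, and let $\boldsymbol\Sigma_{\boldsymbol\sigma}$ be the corresponding matrix in (12). Its determinant does not depend on $\boldsymbol\sigma$. The simulator can therefore compute the scale $s$ without knowing the secret.

**Proposition IV.1.** Assume (2) and (11). The simulator can be run in polynomial time, and the following statements hold up to total variation distance $o(1)$.

- (i) For uniform samples, $\boldsymbol\Lambda_{\mathbf 0}$, $\mathbf O$ and $\mathbf Y$ are independent, and $(\mathbf X,\boldsymbol\Sigma_{\mathbf 0})$ has law $P_G$.
- (ii) For LWE samples with secret $\boldsymbol\sigma$, the pair $(\mathbf X,\boldsymbol\Sigma_{\boldsymbol\sigma})$ has law $P_\omega$. The error is uniform in $\boldsymbol\sigma$.

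*Proof.* We prove (ii). Part (i) follows from the same argument with $w_*=1$, $c=1$ and $\boldsymbol\sigma=\mathbf 0$.

Consider three laws of $(\boldsymbol\Lambda_{\mathbf 0},\mathbf O,\mathbf Y')$. Their densities, with respect to the law in step 1 times Lebesgue measure, are
$$
\mathsf P_0:\ \prod_lp_l(\mathbf y'_l),\qquad\mathsf P_1:\ \prod_l\frac{p_l(\mathbf y'_l)w_*(\mathbf y'_l)}{c},\qquad\mathsf P_2:\ \prod_l\frac{p_l(\mathbf y'_l)w_*(\mathbf y'_l)}{\int p_lw_*}.
$$

*The law $\mathsf P_1$ produces $P_\omega$.* Under $\mathsf P_0$, right invariance makes $\mathbf Y=\mathbf Y'\mathbf O^T$ independent of $(\boldsymbol\Lambda_{\mathbf 0},\mathbf O)$. A fixed permutation of the eigenvalues is absorbed by the Haar matrix, so $N\mathbf W_{\boldsymbol\sigma}\sim\mathcal W_m(N,\mathbf I)$. By Lemma IV.1, $(\mathbf X,\boldsymbol\Sigma_{\boldsymbol\sigma})$ has law $P_G$. Since $\mathbf y_l'^T\boldsymbol\Lambda_{\boldsymbol\sigma}\mathbf y'_l=\mathbf y_l^T\mathbf W_{\boldsymbol\sigma}\mathbf y_l$, the ratio $d\mathsf P_1/d\mathsf P_0$ is exactly (13). Thus $\mathsf P_1$ is a probability law, under which $(\mathbf X,\boldsymbol\Sigma_{\boldsymbol\sigma})\sim P_\omega$.

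*The laws $\mathsf P_1$ and $\mathsf P_2$ are close.* Under $\mathsf P_1$, put $\mathbf z_j=\boldsymbol\Sigma_{\boldsymbol\sigma}^{-1/2}\mathbf x_j$ and
$$
\mathbf S_l=N_l^{-1}\Big(\nu\boldsymbol\Sigma_{\boldsymbol\sigma}^{-1}+\sum\nolimits_{j\ge l}\mathbf z_j\mathbf z_j^T\Big).
$$
Each $\mathbf S_l$ is an average of $N_l\ge\nu$ independent terms of the kind covered by (6). The matrix $\mathbf W_{\boldsymbol\sigma}$ has the same eigenvalues as $\mathbf S_1$, and $\mathbf R_l$ has the same eigenvalues as $\mathbf S_1^{-1}\mathbf S_l$.

Hence, outside an event of negligible $\mathsf P_1$-probability, $\boldsymbol\Lambda_{\boldsymbol\sigma}\succeq\mathbf I/2$ and, for every $l$,
$$
\|\mathbf R_l-\mathbf I\|_F=O(m/\sqrt\nu)=O(m^{-\varepsilon/4}).
$$
On this event all the $\mathbf R_l$ are regular, and (14) gives $d\mathsf P_2/d\mathsf P_1=(1+\mathrm{negl})^n=1+\mathrm{negl}$. So the total variation distance between $\mathsf P_1$ and $\mathsf P_2$ is negligible.

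*The simulator is close to $\mathsf P_2$.* Under $\mathsf P_2$, the matrix $\boldsymbol\Lambda_{\mathbf 0}$ has the law of step 1, and row $l$ has conditional density proportional to $p_lw_*$. By the previous paragraph and (15), all the regularity conditions hold with $\mathsf P_2$-probability $1-o(1)$.

As long as they hold, the row accepted by the simulator has density proportional to
$$
\min(p_l,4\phi)\,w_*\,\big(1+O(k/q)+\mathrm{negl}\big).
$$
Since $1/2\le w_*\le3/2$, (14) shows that the two conditional laws are within $O(k/q)+\mathrm{negl}$ in total variation. Coupling the rows one at a time gives a total error of $O(nk/q)+o(1)=o(1)$.

Finally, each proposal is accepted with probability at least $1/8-o(1)$, so the expected running time is bounded by a polynomial. Stopping at $m$ times that bound changes the output with probability at most $1/m$. ∎

## V. Information bounds for polynomial-time estimators

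### A. The lower bound

**Proposition V.1.** Assume (2), (3), (11) and Assumption LWE. Let $\widehat{\mathbf V}$ be any polynomial-time estimator, possibly knowing $g_\omega$ and $s$. Then, for every $\delta\in(0,1)$,
$$
P_\omega\Big(\mathcal L(\widehat{\mathbf V},\mathbf V)\le(1-\delta)^2\,\frac{2d}n\Big)\to0. \tag{18}
$$
Consequently,
$$
\mathcal R(\widehat{\mathbf V})\ge(1-o(1))\,\frac{2d}{n}=(1-o(1))\,\alpha\cdot\mathrm{SCRB}.
$$

*Proof.* We turn $\widehat{\mathbf V}$ into a distinguisher for LWE. Run the simulator, apply $\widehat{\mathbf V}$ to $(\mathbf X,s)$, and put
$$
\mathbf B=\overline{\mathbf M}^{-1/2}\,\widehat{\mathbf V}\,\overline{\mathbf M}^{-1/2}-\mathbf I,\qquad\mathbf E_{\boldsymbol\sigma}=\mathbf W_{\boldsymbol\sigma}-\mathbf I.
$$
The matrices $\mathbf B$ and $\mathbf E_{\mathbf 0}$ can be computed without the secret. Declare "LWE" if the simulator did not abort and
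$$
\|\mathbf B+\mathbf E_{\mathbf 0}\|_F\le(1-\delta/2)\,m/\sqrt N. \tag{19}
$$

*LWE samples.* Let $\boldsymbol\sigma$ be the secret and $\mathbf V=\overline{\boldsymbol\Sigma}_{\boldsymbol\sigma}$. By (12),
$$
\mathcal L(\widehat{\mathbf V},\mathbf V)=\big\|\overline{\mathbf W}_{\boldsymbol\sigma}^{1/2}\big(\mathbf I+\mathbf B-\overline{\mathbf W}_{\boldsymbol\sigma}^{-1}\big)\overline{\mathbf W}_{\boldsymbol\sigma}^{1/2}\big\|_F^2.
$$
By (15) and $N\ge m^2$, we have $m^{-1}\log|\mathbf W_{\boldsymbol\sigma}|=O(N^{-1/2})$ and $\|\mathbf E_{\boldsymbol\sigma}\|^2=O(N^{-1/2})$. It follows that
$$
\|\overline{\mathbf W}_{\boldsymbol\sigma}-\mathbf I\|=o(1),\qquad\|\mathbf I-\overline{\mathbf W}_{\boldsymbol\sigma}^{-1}-\mathbf E_{\boldsymbol\sigma}\|_F=O(\sqrt{m/N}).
$$
At most $2kL$ eigenvalues are moved by $\boldsymbol\sigma$, so $\|\mathbf E_{\boldsymbol\sigma}-\mathbf E_{\mathbf 0}\|_F^2=O(kLm/N)=o(m^2/N)$. Therefore
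$$
\|\mathbf B+\mathbf E_{\mathbf 0}\|_F\le(1+o(1))\,\mathcal L(\widehat{\mathbf V},\mathbf V)^{1/2}+o(m/\sqrt N).
$$
Since $2d/n\sim m^2/N$, the event in (18) implies (19) for large $m$. By Proposition IV.1(ii), the distinguisher declares "LWE" with at least the probability in (18), up to $o(1)$.

*Uniform samples.* By Proposition IV.1(i), we may take $\mathbf O$ to be independent of $(\boldsymbol\Lambda_{\mathbf 0},\mathbf Y)$. These determine $\mathbf X$, $\mathbf M$ and $s$, so $\mathbf O$ is independent of $(\boldsymbol\Lambda_{\mathbf 0},\mathbf B)$. Put $\mathbf U=\mathbf B/\|\mathbf B\|_F$, with $\mathbf U=\mathbf 0$ if $\mathbf B=\mathbf 0$. Then
$$
\|\mathbf B+\mathbf E_{\mathbf 0}\|_F^2\ge\|\mathbf E_{\mathbf 0}\|_F^2-\mathrm{tr}(\mathbf U\mathbf E_{\mathbf 0})^2.
$$
The orthogonal group acts irreducibly on the $d$-dimensional space of traceless symmetric matrices. Given $\boldsymbol\Lambda_{\mathbf 0}$, the traceless part of $\mathbf E_{\mathbf 0}$ is therefore centered and isotropic in that space. For regular $\boldsymbol\Lambda_{\mathbf 0}$, this gives
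$$
E\{\mathrm{tr}(\mathbf U\mathbf E_{\mathbf 0})^2\mid\boldsymbol\Lambda_{\mathbf 0},\mathbf B\}\le\frac{(\mathrm{tr}\,\mathbf E_{\mathbf 0})^2}m+\frac{\|\mathbf E_{\mathbf 0}\|_F^2}d=O(m/N).
$$
By Markov's inequality and (16), the event (19) has probability $o(1)$.

*Conclusion.* Suppose that (18) fails along an infinite sequence of dimensions. For each value of $k$ that arises, build one such dimension $m$ into the circuit. The resulting circuits have size polynomial in $k$, and their advantage does not tend to zero. This contradicts Assumption LWE.

The bound on $\mathcal R$ follows from (18), because the prior gives probability $1-o(1)$ to $\{\mathbf I/2\preceq\boldsymbol\Sigma\preceq2\mathbf I\}$ and $\delta$ is arbitrary. ∎

### B. Summary of the attainable risks

We say that a class of estimators has *optimal risk* $\rho_m$ if one of its members has $\mathcal R\le(1+o(1))\rho_m$ and all of them have $\mathcal R\ge(1-o(1))\rho_m$.

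**Proposition V.2.** For the generator (3) in the range (2), the optimal risks are as follows.

| Estimators | Sample size | Optimal risk | Hardness assumption |
|---|---|---|---|
| all | whole range (2) | $2d/(n\alpha)$ | none |
| polynomial time | $n\ge m^{2+\varepsilon}\omega^2$ | $2d/(n\alpha)$ | none |
| polynomial time | $n\le m^{2-\varepsilon}\omega^2$ | $2d/n$ | LWE |

In each row, the value is the same whether $\omega$ and $s$ are known or unknown.

*Proof.* The upper bounds are Proposition III.1(i)–(iii), whose estimators use neither $\omega$ nor $s$. The lower bounds are Propositions III.1(iv) and V.1, which allow both to be known. ∎

In this family, then, the nuisance parameters remain free of cost under the computational constraint. What fails is that the common optimal risk is given by the information bound. Proposition V.1 covers every polynomial-time implementation of the $R$-estimator of [1, Sect. V-C], including its iterates and the version that knows the generator.

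**Remark 1** (*No polynomial sample size is enough*). Given $a>2$ and $b>a-2$, take $n=\lceil m^a\rceil$ and $\omega=m^{b/2}$. Conditions (2) and (11) hold for a small $\varepsilon$ and a large $C$. The SCRB is attainable, but under Assumption LWE every polynomial-time estimator misses it by a factor of order at least $m^b$.

**Remark 2** (*The bound itself is hard to estimate*). Under the assumptions of Proposition V.1, Proposition IV.1 shows that no polynomial-time test distinguishes the laws of $\mathbf X$ under $P_G$ and $P_\omega$. When $\boldsymbol\Sigma$ is unknown, one therefore cannot decide in polynomial time whether $\alpha=1$ or $\alpha\sim4J\omega^2$.

## VI. Conclusion

We have exhibited elliptical models in which the shape bound of [1] is the exact minimax risk for $n\ge m^{2+\varepsilon}$, in the polynomial regime (2). Under the LWE assumption, polynomial-time estimators obtain none of its gain over the Gaussian bound until $n$ is about $d\alpha$. Beyond that point they obtain all of it. A general guarantee of polynomial-time efficiency in growing dimension must therefore either require about $d\alpha$ observations, or restrict the generator by more than smoothness, finite moments and finite information.

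The example depends on the dimension and is not monotone. It does not conflict with the fixed-dimensional theory, and it says nothing about the $t$ or generalized Gaussian families. We leave open the behavior within a factor $m^{o(1)}$ of the threshold, and whether a similar gap exists for decreasing generators.

## Appendix: technical proofs

**A.1 Proof of Lemma II.1.** Write $\varrho(t)=\sum_\ell\varrho_\ell e^{i\ell t}$, with $\sum_\ell|\varrho_\ell|<\infty$, and $w(t)=\sum_{|j|\le1}w_je^{ijt}$. The expectation equals
$$
c^{-1}\sum_{\ell,j}\varrho_\ell w_j\int P(\mathbf z)\,e^{i(\ell+j)\omega\|\mathbf z\|^2+i\ell h(\mathbf z)}\phi(\mathbf z)\,d\mathbf z.
$$
The terms with $\ell+j=0$ give the main term, up to the factor $c^{-1}=1+\mathrm{negl}$.

For the other terms, write $\mathbf z=\sqrt T\,\mathbf u$, with $T\sim\chi^2_m$ independent of the unit vector $\mathbf u$, and condition on $\mathbf u$. Then $P$ is a polynomial in $T$ of degree at most two, with polynomially bounded coefficients. The frequency in $T$ is $\theta=(\ell+j)\omega+\ell\,\mathbf u^T\boldsymbol\Delta\mathbf u$. Since $|\ell|\le2|\ell+j|$, we have $|\theta|\ge\omega-2\ge1$. Hence, for $p=0,1,2$,
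$$
|E\{T^pe^{i\theta T}\}|=E\{T^p\}\,|1-2i\theta|^{-m/2-p}\le E\{T^p\}\,5^{-m/4}.
$$
Summing over $\ell$ and $j$ gives a negligible total. ∎

**A.2 Proof of Proposition III.1(iv).** Take $\boldsymbol\Sigma=\mathbf V=e^{\mathbf H}$, with $\mathbf H$ symmetric and traceless. Give the $d$ orthonormal coordinates $H_j$ independent priors with density $\rho^{-1}\cos^2(\pi H_j/(2\rho))$ on $[-\rho,\rho]$, where $\rho^2=\log m/(n\alpha)$. Each prior has Fisher information $\pi^2/\rho^2=o(n\alpha)$.

Since $\|\mathbf H\|_F^2\le d\rho^2\to0$, the sample information for each coordinate is $(1+o(1))n\alpha/2$, uniformly. The van Trees inequality [19] bounds the Bayes risk of each coordinate below by the inverse of the sum of these two informations. Thus every estimator of $\mathbf H$ has Bayes risk at least $(1-o(1))\,\mathrm{SCRB}$ in squared Frobenius norm.

Apply this to $\widehat{\mathbf H}=\widehat{\mathbf V}-\mathbf I$. We have
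$$
\|\widehat{\mathbf H}-\mathbf H\|_F\le(1+o(1))\,\mathcal L(\widehat{\mathbf V},\mathbf V)^{1/2}+O(d\rho^2),
$$
and $d\rho^2=o(\sqrt{\mathrm{SCRB}})$. The claim follows from Minkowski's inequality. ∎

**A.3 Proof of Lemma IV.1.** By conjugacy, given $\mathbf X$ the matrix $\boldsymbol\Sigma^{-1}$ is Wishart with $N$ degrees of freedom and scale matrix $(N\mathbf M)^{-1}$. This proves the first claim.

The law of $\mathbf X$, and hence that of $\mathbf Y$, is right invariant. Write $\mathbf X=\mathbf Z\boldsymbol\Sigma^{1/2}$ and $\nu\boldsymbol\Sigma^{-1}=\mathbf Z_0^T\mathbf Z_0$, with independent standard Gaussian matrices $\mathbf Z$ and $\mathbf Z_0$. Then
$$
\mathbf Y\mathbf Y^T=N\,\mathbf Z(\mathbf Z^T\mathbf Z+\mathbf Z_0^T\mathbf Z_0)^{-1}\mathbf Z^T.
$$
A right-invariant law is determined by the law of $\mathbf Y\mathbf Y^T$. So $\mathbf Y/\sqrt N$ is distributed as the first $n$ rows of a uniform $N\times m$ matrix with orthonormal columns.

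Given the first $l-1$ rows of that matrix, the remaining $N_l$ rows have a left-invariant law and a fixed Gram matrix. Hence $\mathbf y_l=(N_l\mathbf R_l)^{1/2}\mathbf v$, where $\mathbf v$ consists of $m$ coordinates of a uniform unit vector in $\mathbb R^{N_l}$. This gives the density $p_l$.

For the first part of (14), let $\phi_l$ be the $N(\mathbf 0,\mathbf R_l)$ density, and put $u=\mathbf y^T\mathbf R_l^{-1}\mathbf y/N_l$. We use $\Gamma(N_l/2)/\Gamma((N_l-m)/2)\le(N_l/2)^{m/2}$ and $\log(1-u)\le-u-u^2/2$. On the support of $p_l$, they give
$$
\log\frac{p_l}{\phi_l}\le\frac{(m+2)u}2-\frac{(N_l-m-2)u^2}4\le\frac{(m+2)^2}{4(N_l-m-2)}=o(1).
$$
Thus $p_l\le2\phi_l$, and it suffices to show that $\{\phi_l>2\phi\}$ has negligible $\phi_l$-probability. For $\mathbf y=\mathbf R_l^{1/2}\boldsymbol\xi$, with $\boldsymbol\xi$ standard Gaussian,
$$
2\log(\phi_l/\phi)(\mathbf y)=\boldsymbol\xi^T(\mathbf R_l-\mathbf I)\boldsymbol\xi-\mathrm{tr}(\mathbf R_l-\mathbf I)+O(\|\mathbf R_l-\mathbf I\|_F^2).
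$$
By the Hanson–Wright inequality [13, Theorem 6.2.1], this exceeds $2\log2$ with probability at most $2\exp(-c_1m^{\varepsilon/5})$, for a constant $c_1>0$.

For the second part of (14), condition on the direction of $\mathbf v$. Then $\omega\,\mathbf y^T\boldsymbol\Lambda\mathbf y=\theta T$, where $\theta\ge\omega N_l/4$ and $T\sim\mathrm{Beta}(m/2,(N_l-m)/2)$. For $a,b>1$, the beta densities vanish at the endpoints and satisfy
$$
f_{a,b}'=(a+b-1)(f_{a-1,b}-f_{a,b-1}).
$$
Integrating by parts $\lfloor m/4\rfloor$ times gives
$$
|E\{e^{i\theta T}\}|\le(N_l/\theta)^{\lfloor m/4\rfloor}\le(4/\omega)^{\lfloor m/4\rfloor}=\mathrm{negl}.\qquad∎
$$

**A.4 Proof of Lemma IV.2.** We first reshape the error. Its law is symmetric, and
$$
\gamma:=E\{\cos(2\pi e/q)\}\ge1-2\pi^2/100>\eta.
$$
Add to $b$ an independent variable with probability mass function $q^{-1}(1+(\eta/\gamma)\cos(2\pi u/q))$, $u\in\mathbb Z_q$. A uniform sample stays uniform. An LWE sample acquires the probability mass function
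$$
q^{-k-1}\,w\big(2\pi(\mathbf a^T\boldsymbol\sigma-b)/q\big). \tag{20}
$$

For real $t$, let $[t]$ be the integer nearest to $qt/(2\pi)$, reduced modulo $q$. Build $\mathbf y$ as follows.

- For each $j=1,\dots,k$, draw standard Gaussian coordinates $(y_v,y_{v'})_{v\in B_j}$ repeatedly until $[\tau_j(\mathbf y)]=a_j$.
- Then draw the remaining $m-2kL\ge m/2$ standard Gaussian coordinates repeatedly until $[\tau_0(\mathbf y)]=-b$.

We claim that every trial succeeds with probability $q^{-1}(1+\mathrm{negl})$, whatever the target value and the coordinates already drawn. It suffices to show that the nonconstant Fourier coefficients of each $\tau_j$ modulo $2\pi$ have a negligible absolute sum.

Let $j\ge1$ and $x=4\omega^2m/N$. By (15),
$$
|E\{e^{i\ell\tau_j}\}|=\prod_{v\in B_j}\big(1+4\ell^2\omega^2(\lambda_v-\lambda_{v'})^2\big)^{-1/2}\le\frac{(1+x)^{1-L/2}}{\ell^2x},\qquad\ell\ne0.
$$
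By (11), $x\ge m^{\varepsilon-1}$, so $L\log(1+x)$ is at least a constant times $m^{\varepsilon/2}$. The sum over $\ell\neq0$ is therefore negligible.

For $\tau_0$, all eigenvalues exceed $1/2$. The remaining coordinates alone bound the conditional Fourier coefficients by $(1+\ell^2\omega^2)^{-m/8}$. This proves the claim, and shows that the expected number of trials is $O(kq)$.

The output $\mathbf y$ determines the pair $(\mathbf a,b)=([\tau_1],\dots,[\tau_k],-[\tau_0])$. Its density is thus $\phi(\mathbf y)\,q^{k+1}(1+\mathrm{negl})$ times the probability of that pair. For uniform samples, this is $\phi(\mathbf y)(1+\mathrm{negl})$.

For LWE samples, (17) shows that the argument of $w$ in (20) differs from $\omega\,\mathbf y^T\boldsymbol\Lambda_{\boldsymbol\sigma}\mathbf y$ by at most $\pi(k+1)/q$, modulo $2\pi$. Since $\log w$ is $1$-Lipschitz, the lemma follows. ∎
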